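# PARETO OPTIMA WITHOUT CONVEXITY FOR BANACH SPACE VALUED CRITERIA THAT RECORD THE TRAJECTORY

Claude

*Autonomous unpublished manuscript*

*Subject classifications.* Primary 49J27, 49J45, 90C29.

**1. Introduction.** Cesari and Suryanarayana [10], [11] proved existence theorems for Lagrange problems whose cost lies in a reflexive Banach space ordered by a cone with the angle property. Avgerinos and Papageorgiou [3] continued this work for evolution equations. The central hypothesis of [10] is property (Q), which includes the convexity of the sets of admissible costs and velocities.

Without convexity, minimizing sequences may chatter and an optimum need not exist. The theorems known to us which avoid convexity are of two kinds. Some assume special structure, such as linearity or concavity in the state (Neustadt [16], Cellina and Colombo [8], Balder [4], Bressan and Piccoli [6]) or a condition of Palais–Smale type (Coron, Deng and Zhang [12]). Others change the cost, and give existence for a dense or residual set of problems (Bidaut [5], Cellina and Mariconda [9], Zaslavski [18]).

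We show that infinitely many criteria offer a third possibility. Suppose that any Pareto improvement bounds, in the L₁ norm, the change of trajectory which produces it. Then the given problem, unperturbed, has Pareto optima, and their costs are dense in the relaxed Pareto front. The state equation may be nonlinear and set in any separable Banach space, and neither convexity nor reflexivity is assumed. We do require a compact control space, data with Lipschitz derivatives in the state, no state constraints, and at most a finite dimensional terminal condition satisfying an error bound.

The result covers the order in which trajectories are compared at every instant. It also gives Ekeland's principle in the incomplete space of ordinary trajectories. In general the L₁ norm cannot be replaced by any negative Sobolev norm. For differential equations in Euclidean spaces with free endpoint, it can be replaced by the norm of order −κ when 0 < κ < 1, but not when κ = 1.

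**2. The main statement.** Let B be a separable Banach space, Z a Banach space, and Λ ⊂ Z a closed convex cone which is pointed, that is, Λ ∩ (−Λ) = {0}. We write z′ ≤ z if z − z′ ∈ Λ, and put Λ⁺ = [λ ∈ Z* | λz ≥ 0 for all z ∈ Λ].

Let U be a compact metric space. Let U(t), 0 ≤ t ≤ 1, be nonempty closed subsets of U, with dist(u, U(t)) measurable in t. A *control* is a measurable function u(t) ∈ U(t). Let ξ: [0,1] → B be continuous. Let K(t,s), 0 ≤ s ≤ t ≤ 1, be a strongly continuous family of bounded operators on B, with K(t,t) the identity. We consider

$$x(t)=\xi(t)+\int_0^tK(t,s)f(s,x(s),u(s))\,ds,\qquad I[x,u]=\int_0^1g(t,x(t),u(t))\,dt.\tag{1}$$

In the *semigroup case*, K(t,s) = exp((t−s)𝒜) is a strongly continuous semigroup and ξ(t) = exp(t𝒜)x₀. Then x is the mild solution of dx/dt = 𝒜x + f. Ordinary differential equations correspond to 𝒜 = 0.

**(H)** The functions f and g, with values in B and Z, are strongly measurable in t, continuous in (x,u) and Fréchet differentiable in x, and ‖f‖ ≤ C(1 + ‖x‖). For x in any bounded set, f, g, f_x, g_x are bounded and f_x, g_x are Lipschitz in x, uniformly in (t,u).

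A *generalized control* ν is a measurable family of probability measures ν_t on U(t) (see Warga [17]). For a measure σ on U we write f(t,x,σ) = ∫f(t,x,u) dσ(u), and likewise for g and the derivatives. Each ν determines through (1) a unique trajectory x^ν and a cost I[ν]. We put d(ν,ν′) = ∫‖ν_t − ν′_t‖ dt, with the total variation norm.

Let P: B → E^d be bounded and linear, and let B₁ ⊂ E^d be nonempty and closed. A generalized control is *admissible* if Px^ν(1) ∈ B₁. We denote by Ω the class of admissible pairs (x,u) with u an ordinary control.

**(N)** There is a constant C such that for every ν there is an admissible ν′ with d(ν,ν′) ≤ C dist(Px^ν(1), B₁).

This condition holds trivially when the endpoint is free.

A finite or infinite sequence ℓ_j ∈ B* is a *system of outputs* if

- each function t ↦ ℓ_j x^ν(t) is Lipschitz;
- f(t,x,u) = f(t,x,u′) whenever ℓ_j f(t,x,u) = ℓ_j f(t,x,u′) for all j.

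In the semigroup case such systems always exist. Take any sequence of functionals separating the points of B, and compose it with a resolvent of 𝒜. The resulting ℓ_j lie in the domain of 𝒜*, and ℓ_j x has the bounded derivative (𝒜*ℓ_j)x + ℓ_j f.

The following hypothesis takes the place of property (Q).

**(S)** There are a system of outputs ℓ_j and functionals λ_j ∈ Λ⁺ such that, for all pairs in Ω with I[x′,u′] ≤ I[x,u],

$$\int_0^1|\ell_j(x(t)-x'(t))|\,dt\le\lambda_j\big(I[x,u]-I[x',u']\big).\tag{2}$$

A pair (x,u) ∈ Ω is *Pareto optimal* if no pair in Ω has a cost which is ≤ I[x,u] and different from it.

THEOREM 1. *Under* (H), (N) *and* (S), *the functional I has a Pareto optimum in Ω. Moreover, for every admissible generalized control ν there is a sequence of Pareto optimal pairs in Ω whose costs converge in norm to a point z′ ≤ I[ν].*

In particular, every minimal point of the set of admissible generalized costs is a limit of costs of ordinary Pareto optima.

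Recall from [10] that Λ has the angle property if some a ∈ Z* and ε > 0 satisfy az ≥ ε‖z‖ on Λ. Taking the λ_j to be multiples of a, we obtain the following.

COROLLARY 1. *In the semigroup case, let* (H) *and* (N) *hold. Let Λ have the angle property, and let ∫‖x − x′‖ dt ≤ C‖I[x,u] − I[x′,u′]‖ for all pairs in Ω. Then the conclusions of Theorem 1 hold.*

The trajectory is itself a cost of the form (1). Indeed, x − ξ is the integral of the L₁([0,1],B)-valued function 1_{[t,1]}(·)K(·,t)f(t,x,u), which satisfies (H). The next two corollaries use this remark.

COROLLARY 2. *In the semigroup case, let B be ordered by any closed convex pointed cone which the semigroup preserves. Let I₁, …, I_N, N ≥ 0, be scalar costs, and let* (H) *and* (N) *hold. Then there is a pair (x,u) ∈ Ω with the following property: if (x′,u′) ∈ Ω satisfies x′(t) ≤ x(t) for all t and I_i[x′,u′] ≤ I_i[x,u] for all i, then all these inequalities are equalities.*

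To see this, take Z = E^N × L₁([0,1],B) with the pointwise order. Countably many positive functionals separate the points of B. Compose them with a positive resolvent of 𝒜 to obtain the ℓ_j, and put λ_j(r,y) = ∫ℓ_j y dt.

COROLLARY 3. *In the semigroup case, let J be a scalar cost, and let* (H) *and* (N) *hold. For every ε > 0 there is (x,u) ∈ Ω with J[x,u] ≤ inf_Ω J + ε and*

$$J[x',u']+\varepsilon\int_0^1\|x'-x\|\,dt>J[x,u]\qquad\text{for all }(x',u')\in\Omega\text{ with }x'\ne x.$$

Here we apply Corollary 1 to I = (J, x − ξ) and Λ = [(r,y) | r ≥ ε‖y‖_{L₁}], with ν nearly minimizing J. Ekeland's principle [13] gives such a statement for a complete metric on controls. It does not apply to the metric used here, because limits of ordinary trajectories need not be ordinary.

Theorem 1 rests on one explicit convex function, which is the same for all problems. Put ω_k = (k − ½)π, k ≥ 1. The functions √2 sin ω_k t form an orthonormal basis of L₂[0,1], and so do the functions √2 cos ω_k t. Let ŷ_k denote the coefficients of y in the sine basis. For y ∈ L₁[0,1] define

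$$\Gamma(a)=\sum_k\frac{\hat a_k^2}{\omega_k},\qquad\Psi_m(y)=\max_{\|a\|_\infty\le1}\Big(\int_0^1ay\,dt-m\Gamma(a)\Big),\qquad\Psi=\sum_{m\ge1}2^{-m}\Psi_m .$$

The maximum exists by weak* compactness. Each Ψ_m, and hence Ψ, is convex, vanishes at 0, and has Lipschitz constant at most 1 on L₁.

THEOREM 2. *Let* (H) *and* (N) *hold. Let ℓ_j be a system of outputs, and put y_j = ℓ_j(x − ξ(0)). Let ε_j > 0 satisfy Σ ε_j‖ℓ_j‖ < ∞. Let χ(z) = χ₀(π₁z, …, π_q z), where π_i ∈ Z\* and χ₀ has a locally Lipschitz gradient. Then*

$$F=\chi(I)-\sum_j\varepsilon_j\Psi(y_j)\tag{3}$$

*has a minimum over the admissible generalized controls, and this minimum is attained by a pair in Ω.*

The use of concavity to exclude chattering is familiar from [4] and [8]. Here, however, the problem has no concavity of its own. The concave term has an arbitrarily small Lipschitz constant in the L₁ norm of the trajectory, and it still prevails over the nonlinearity of the system.

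**3. A special case.** Let B = Eⁿ, and let the system be dx/dt = f(t,x,u), x(0) = x₀.

Besides free endpoints, condition (N) allows, for instance, dx/dt = u ∈ U ⊂ Eⁿ with x(1) = x₁, provided x₁ − x₀ is interior to the convex hull of U. An error e in the endpoint is then corrected by mixing ν with a constant generalized control, with weight O(|e|).

COROLLARY 4. *For this system let* (H) *and* (N) *hold. Let c(t,x) = (c₁, …, c_N) be of class C³, with |x − x′| ≤ C|c(t,x) − c(t,x′)|. Then there is (x,u) ∈ Ω such that no other trajectory x′ from Ω satisfies c_i(t,x′(t)) ≤ c_i(t,x(t)) for all i and t.*

Indeed, c(·,x(·)) − c(0,x₀) is the integral of 1_{[t,1]}(·)(c_t + c_x f). The positive cone of L₁([0,1],E^N) has the angle property, so Corollary 1 applies.

In Euclidean spaces the criteria need to record much less. For real r put

$$[y]_r^2=\sum_k\omega_k^{2r}\hat y_k^2 .$$

If y is Lipschitz and y(0) = 0, an integration by parts gives [y]₁ = ‖dy/dt‖₂.

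THEOREM 3. *For a differential system in Eⁿ with free endpoint, let* (H) *hold and let 0 < κ < 1. Suppose that* (S) *holds with* $[\ell_j(x-x')]_{-\kappa}$ *on the left side of* (2). *Then the conclusions of Theorem 1 hold.*

We show in §7 that this fails for κ = 1. For Hilbert state spaces it fails for every κ > 0.

**4. Preliminary lemmas.** Apart from a null set of t, the values of g lie in a closed separable subspace of Z. We may therefore assume Z separable.

By Gronwall's inequality the trajectories are uniformly bounded, and

$$\|x^\nu-x^{\nu'}\|_\infty+\|I[\nu]-I[\nu']\|\le C\,d(\nu,\nu').\tag{4}$$

The generalized controls form a compact metrizable set in the weak* topology of L₁([0,1],C(U))* [17]. In this topology the map ν ↦ (x^ν, I[ν]) is continuous into C([0,1],B) × Z.

To verify the last assertion, let νⁿ → ν and x = x^ν. The function s ↦ f(s,x(s),·) can be approximated in L₁([0,1],C(U,B)) by finite sums of products 1_E(s)η(u)b, with η ∈ C(U) and b ∈ B. For each b, the functions 1_{[0,t]}(·)K(t,·)b, 0 ≤ t ≤ 1, form a compact subset of L₁([0,1],B). It follows that

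$$\int_0^tK(t,s)f(s,x(s),\nu^n_s-\nu_s)\,ds\to0\quad\text{uniformly in }t.$$

Gronwall's inequality gives the convergence of the trajectories. The same approximation, applied to g, gives that of the costs.

We also use a smoothing property:

**(M)** Let 0 < α ≤ 2 and τ > 0. Multiplying the kth coefficient of a bounded function by exp(−τω_k^α), in either of our two bases, does not increase its L_∞ norm.

Indeed, extend the function to period 4 with the symmetries of the basis. The operation is then convolution with a symmetric stable probability law.

The first lemma says that Ψ has a second difference of order h² along a bump of height and width h.

LEMMA 1. *Let y be Lipschitz, with y(0) = 0. Almost every t₀ ∈ (0,1) has the following property. Let h ↓ 0 along a sequence, and let γ_h ∈ L₁ satisfy h⁻¹γ_h(t₀ + hs) → θ(s) uniformly for 0 ≤ s ≤ 1, where θ is continuous and not constant. Then*

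$$\liminf h^{-2}\big(\Psi(y+\gamma_h)+\Psi(y-\gamma_h)-2\Psi(y)\big)>0 .$$

*Proof.* Let a = a_m attain the maximum defining Ψ_m(y). For every b with ‖b‖_∞ ≤ 1 we have

$$\sum_k\big(\hat y_k-2m\hat a_k/\omega_k\big)\big(\hat b_k-\hat a_k\big)\le0 .$$

We test this inequality with a smoothing of a, in the spirit of Brezis and Strauss [7]. By (M) we may take $\hat b_k=e^{-\tau\omega_k}\hat a_k$. After division by τ this gives

$$2m\sum_k\frac{1-e^{-\tau\omega_k}}{\tau\omega_k}\,\hat a_k^2\le\sum_k\omega_k|\hat y_k||\hat a_k|\le[y]_1\|a\|_2 .$$

Letting τ → 0, we get ‖a_m‖₂ ≤ [y]₁/(2m). Hence the measure of E_m = [t | |a_m(t)| ≤ ½] tends to 1. Thus almost every t₀ is a density point of some E_m. Fix such t₀ and m.

On E_m ∩ [t₀, t₀+h], let e(t) equal θ((t − t₀)/h) minus its mean over that set. Put e = 0 elsewhere. Then ∫e = 0 and |e| ≤ 2‖θ‖_∞. Since t₀ is a density point,

$$h^{-2}\int e\gamma_h\,dt\to V=\int_0^1\theta^2-\Big(\int_0^1\theta\Big)^2>0 .$$

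Because e has mean zero, |ê_k| ≤ Cω_k h². Therefore

$$\Gamma(e)\le C\sum_{\omega_k\le1/h}\omega_kh^4+h\|e\|_2^2\le Ch^2 .$$

For 0 < r ≤ 1/(4‖θ‖_∞), the functions a_m ± re lie in the unit ball of L_∞. Using them in the definition of Ψ_m(y ± γ_h), we find

$$\Psi_m(y+\gamma_h)+\Psi_m(y-\gamma_h)-2\Psi_m(y)\ge2r\int e\gamma_h\,dt-2mr^2\Gamma(e)\ge2h^2\big(rV-Cmr^2+o(1)\big).$$

Fix r so small that rV > Cmr². The other terms of Ψ have nonnegative second differences, by convexity. ∎

The second lemma produces such bumps in a chattering trajectory, with a nonlinear effect of only o(h²). The variations are of the kind used by Kelley [15] and Goh [14] for singular extremals.

LEMMA 2. *Let ν be a generalized control and x = x^ν. Let σ_t be a measurable family of signed measures with σ_t(U) = 0 and |σ_t| ≤ ν_t, and put b(t) = f(t,x(t),σ_t). For almost every t₀ there are a sequence h ↓ 0 and a nonconstant continuous function θ and, for each h, generalized controls ν^± with trajectories x^±, a function φ ∈ C([0,1],B) and a vector z ∈ Z, such that*

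(a) *h⁻¹φ(t₀ + hs) → θ(s)b(t₀) uniformly for 0 ≤ s ≤ 1;*

(b) *‖x^± − x ∓ φ‖_{L₁} = o(h²) and Px^±(1) = Px(1) + o(h²);*

(c) *I[ν^±] = I[ν] ± z + o(h²) and z = o(h).*

*Proof.* Adjoin the accumulated cost to the state. Thus B, f, K are replaced by B × Z, (f,g), K ⊕ Id, and P is extended by zero on Z. We keep the same letters. Put

$$D(t)=f_x(t,x(t),\nu_t),\qquad A(t)=f_x(t,x(t),\sigma_t).$$

Let t₀ ∈ (0,1) be a Lebesgue point of b, and of A(·)v for all v in a countable dense set. Since A is bounded, t₀ is then a Lebesgue point of A(·)v for every v. Put b₀ = b(t₀) and Δ = [t₀, t₀+h], with t₀ + h < 1.

Let v(·) be bounded with Lebesgue point t₀. Let k be a scalar function supported in Δ, with |k| ≤ 1 and ∫k = 0. Then

$$\int_0^tK(t,s)k(s)v(s)\,ds=\Big(\int_0^tk\Big)v(t_0)+o(h)\tag{5}$$

uniformly in t and k. Indeed, for t ≥ t₀, replacing K(t,s)v(s) by K(t,t₀)v(t₀) causes an error o(h). Moreover, ∫₀ᵗk vanishes outside Δ, while K(t,t₀)v(t₀) = v(t₀) + o(1) on Δ.

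Fix d + 1 tent functions θ₀, …, θ_d with slopes ±1 and nonoverlapping supports in [0,1]. Given r ∈ E^{d+1}, put

$$\Theta(t)=h\sum_ir_i\theta_i\big((t-t_0)/h\big)\ \text{ on }\Delta,\qquad\Theta=0\ \text{ elsewhere},\qquad\delta=d\Theta/dt .$$

Let φ solve

$$\varphi(t)=\int_0^tK(t,s)\big(D(s)\varphi(s)+\delta(s)b(s)\big)\,ds .$$

Since φ is linear in r, we can choose r with max|r_i| = 1 and Pφ(1) = 0. Along a sequence h ↓ 0 these vectors converge to some r* ≠ 0. Put θ = Σ r*_i θ_i.

By (5), the bound ∫|Θ| ≤ h², and Gronwall's inequality,

$$\varphi=\Theta b_0+o(h)\quad\text{uniformly on }[0,1].\tag{6}$$

This gives (a), and also φ(1) = o(h).

Since |δ| ≤ 1, the families ν^± = ν ± δσ are generalized controls. Put η = x^± − x and ρ = η ∓ φ. Gronwall's inequality gives η = O(h) uniformly. By Taylor's formula,

$$\rho(t)=\int_0^tK(t,s)\big(D\rho\pm\delta A\eta+O(\|\eta\|^2)\big)\,ds .\tag{7}$$

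It follows first that ρ = O(h²). By (6), then, η = ±Θb₀ + o(h). Consequently

$$\int\|\eta\|^2\,dt=o(h^2),\qquad\int\|\pm\delta A\eta-\delta\Theta Ab_0\|\,dt=o(h^2).$$

The function δΘ is the derivative of Θ²/2, so it has mean zero. Apply (5) with k = δΘ/h and v = A(·)b₀, and use Gronwall's inequality in (7). We obtain

$$\rho=\tfrac12\Theta^2A(t_0)b_0+o(h^2)\quad\text{uniformly on }[0,1].$$

Hence ‖ρ‖_{L₁} = o(h²) and ρ(1) = o(h²). The components in B give (b). The components in Z give (c), with z the Z-component of φ(1). ∎

**5. Proofs of Theorems 1 and 2.**

*Proof of Theorem 2.* The admissible generalized controls form a compact set, which is nonempty by (N). The functional F is continuous, so it has a minimizer ν on this set. Put x = x^ν. We claim that, for almost every t,

$$f(t,x(t),u)=f(t,x(t),\nu_t)\quad\text{for }\nu_t\text{-almost every }u.\tag{8}$$

Suppose not. By the definition of a system of outputs, there is an index j such that the bounded function

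$$\psi(t,u)=\ell_j\big(f(t,x(t),u)-f(t,x(t),\nu_t)\big)$$

satisfies ∫ψ² dν_t > 0 on a set of positive measure. Put σ_t = ψ(t,·)ν_t/‖ψ‖_∞. Then σ is as in Lemma 2, and on that set

$$\ell_jb(t)=\|\psi\|_\infty^{-1}\int\psi^2\,d\nu_t>0 .\tag{9}$$

Choose t₀ in that set such that Lemma 2 applies, and such that Lemma 1 applies to y_j.

By (b) and (N), each ν^± lies within distance o(h²) of an admissible generalized control. By (4), F is Lipschitz for that distance. Thus

$$F(\nu^+)+F(\nu^-)-2F(\nu)\ge-o(h^2).\tag{10}$$

We now estimate the same expression from above. By (c), the term χ(I) contributes O(‖z‖²) + o(h²) = o(h²). By (b), replacing the outputs of x^± by y_i ± ℓ_iφ changes the sum in (3) by o(h²). The terms with i ≠ j then contribute at most 0, by convexity. By (a), (9) and Lemma 1, the term i = j contributes at most −ch² for small h, where c > 0. This contradicts (10) and proves (8).

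It remains to pass to an ordinary control. Consider the bounded function

$$G(t,u)=\big(\|f(t,x(t),u)-f(t,x(t),\nu_t)\|,\ \pi_1g(t,x(t),u),\dots,\pi_qg(t,x(t),u)\big),$$

which is measurable in t and continuous in u. By Aumann's form of Lyapunov's theorem [2], the compact sets G(t,U(t)) ⊂ E^{q+1} have the same integral as their convex hulls. A measurable selection therefore gives a control u with ∫G(t,u(t)) dt = ∫G(t,ν_t) dt.

By (8), the first component of this vector is zero, so x is the trajectory of u. The other components show that χ(I[x,u]) = χ(I[ν]). Hence (x,u) belongs to Ω and attains the minimum. ∎

*Proof of Theorem 1.* Since Z is separable, there are μ_i ∈ Λ⁺ with ‖μ_i‖ ≤ 1 and Λ = [z | μ_i z ≥ 0 for all i]. Since Λ is pointed, μ = Σ 2^{−i}μ_i is strictly positive on Λ − {0}. Choose ε_j > 0 with Σ ε_j(‖ℓ_j‖ + ‖λ_j‖) < ∞.

Let ν be any admissible generalized control; one exists by (N). Put

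$$\chi_n(z)=\mu z+\sum_j\varepsilon_j\lambda_jz+n\sum_{i\le n}\big(\mu_i(z-I[\nu])\big)_+^2 .$$

The first two terms form a single linear functional, so Theorem 2 applies. Let (x_n,u_n) ∈ Ω minimize the corresponding functional F_n.

This pair is Pareto optimal. For suppose that (x′,u′) ∈ Ω and that z = I[x_n,u_n] − I[x′,u′] is a nonzero element of Λ. The term χ_n(I) is then smaller at (x′,u′) by at least μz + Σ ε_jλ_j z. By (S) and the Lipschitz property of Ψ, the sum in (3) changes by at most Σ ε_jλ_j z. So F_n is smaller at (x′,u′) by at least μz > 0, a contradiction.

Finally, F_n(x_n,u_n) ≤ F_n(ν), and the right side does not depend on n. All terms of F_n other than the penalty are uniformly bounded. Hence

$$n\sum_{i\le n}\big(\mu_i(I[x_n,u_n]-I[\nu])\big)_+^2\le C .$$

The set of generalized costs is norm compact, so a subsequence of I[x_n,u_n] converges to some z′. Then μ_i(z′ − I[ν]) ≤ 0 for all i, that is, z′ ≤ I[ν]. ∎

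**6. Proof of Theorem 3.** In finite dimensions the error o(h²) of Lemma 2 can be improved to O(h³) on well chosen intervals. The reason is the following quantitative form of Goh's condition [14]. The matrices in its proof are a discrete version of a Jacobi curve; compare Agrachev and Beschastnyi [1].

LEMMA 3. *Let v, w: [0,1] → E^N be bounded and measurable. Suppose that*

$$Q(\delta)=2\iint_{s<t}w(t)\cdot v(s)\,\delta(t)\delta(s)\,ds\,dt\ge0$$

*for all bounded δ. Let t₁ < … < t_m be Lebesgue points of (v,w) in (0,1) at which v ≠ 0, and write v_i, w_i for the values there. Then*

$$\sum_{i<m}|w_{i+1}\cdot v_i-w_i\cdot v_{i+1}|\le\pi N\max_i\big(|v_i|^2+|w_i|^2\big).$$

*Proof.* Let δ concentrate at the points t_i with masses δ_i, and put β_i = Σ_{k≤i} δ_k v_k. In the limit we obtain the nonnegative quadratic form

$$\sum_i\delta_i\,w_i\cdot(\beta_{i-1}+\beta_i).$$

Replacing w_i by w_i + ε(m − i + 1)v_i adds the positive definite form εΣ|β_i|². Since we can let ε → 0 at the end, we may assume that the form is positive definite.

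Minimize successively in δ_m, δ_{m−1}, …. When δ₁, …, δ_i remain, the form is

$$\sum_{k\le i}\delta_k\,w_k\cdot(\beta_{k-1}+\beta_k)+\beta_i\cdot M_i\beta_i ,$$

with symmetric matrices M_i. Completing the square gives

$$M_m=0,\qquad z_i=w_i+M_iv_i,\qquad M_{i-1}=M_i-\frac{z_iz_i^T}{v_i\cdot z_i}.$$

Here v_i·z_i > 0, since it is the coefficient of δ_i². Thus M_{i−1} ≤ M_i and M_{i−1}v_i = −w_i.

Put R_i = (M_i + √−1)⁻¹ and ζ_i = −w_i + √−1 v_i, so that v_i = R_{i−1}ζ_i. Then

$$w_{i+1}\cdot v_i-w_i\cdot v_{i+1}=v_i^T(M_{i-1}-M_i)v_{i+1}=\zeta_i^T(R_i-R_{i-1})\zeta_{i+1}.$$

Let M run along the segment from M_{i−1} to M_i. The derivative of (M + √−1)⁻¹ has norm z_i·(1 + M²)⁻¹z_i/(v_i·z_i), and this number is the derivative of tr arctan M. Hence

$$\sum_i\|R_i-R_{i-1}\|\le\operatorname{tr}\arctan M_m-\operatorname{tr}\arctan M_0\le\pi N.$$

Since |ζ_i|² = |v_i|² + |w_i|², the lemma follows. ∎

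*Proof of Theorem 3.* We keep only finitely many outputs, with the same linear span. Replace Ψ in (3) by

$$\Psi^\circ(y)=\sum_k\omega_k^{1-\kappa}\hat y_k^2 .$$

For outputs y, y′ of generalized trajectories we have

$$|\Psi^\circ(y)-\Psi^\circ(y')|\le[y+y']_1\,[y-y']_{-\kappa}\le C\,[y-y']_{-\kappa}.$$

Thus F is continuous. All of §5 then applies, with λ_j replaced by Cλ_j, once (8) is proved for a minimizer ν of the new F.

Suppose that (8) fails, and take j, σ and b as in (9). Adjoin the integrals of π₁g, …, π_q g to the state, which now has dimension N = n + q. The term χ becomes a function of x(1). Define D and A as in Lemma 2.

For a measurable δ with |δ| ≤ 1, let φ solve dφ/dt = Dφ + δb, φ(0) = 0. As in (7), the trajectory of ν ± τδσ is x ± τφ + ρ, where ρ(0) = 0 and

$$d\rho/dt-D\rho=\tau^2\delta A\varphi+O(\tau^2|\varphi|^2+\tau^3).$$

Consequently

$$F(\nu\pm\tau\delta\sigma)-F(\nu)=L(\pm\tau\varphi+\rho)-\tau^2\sum_i\varepsilon_i\Psi^\circ(\ell_i\varphi)+O(\tau^2|\varphi(1)|^2+\tau^3).$$

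Here L is the differential of F as a function of the trajectory. It is bounded on C([0,1],E^N), because [y_i]₁ < ∞. By variation of constants, L(ρ) = ∫p·(dρ/dt − Dρ) dt for a fixed bounded function p.

The left side is nonnegative for both signs. We add the two relations, divide by 2τ², and let τ → 0. This gives

$$\varepsilon_j\Psi^\circ(\ell_j\varphi)\le\int\delta\,p\cdot A\varphi\,dt+C\int|\varphi|^2dt+C|\varphi(1)|^2 ,$$

with C independent of δ.

Let Φ be the fundamental matrix of D. Put v = Φ⁻¹b and β(t) = ∫₀ᵗδv, so that φ = Φβ. We have

$$\int|\beta|^2dt=2\int(1-t)\,\delta\,v\cdot\beta\,dt,\qquad|\beta(1)|^2=2\int\delta\,v\cdot\beta\,dt .$$

Hence, with w = ½ΦᵀAᵀp + C′(2 − t)v and C′ large enough,

$$0\le\varepsilon_j\Psi^\circ(\ell_j\varphi)\le Q(\delta).\tag{11}$$

So Lemma 3 applies.

Let E ⊂ (0,1) be a set of positive measure, consisting of Lebesgue points of (v,w), on which ℓ_j b has a positive lower bound. Below, c and C denote positive constants independent of h. Divide [0,1] into intervals Δ of equal length h. For those which meet E put

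$$s_\Delta=\sup_{s,t\in E\cap\Delta}|w(t)\cdot v(s)-w(s)\cdot v(t)| .$$

Choosing two points in each interval, we see from Lemma 3 that Σ s_Δ ≤ C. At least |E|/(2h) of the intervals satisfy |E ∩ Δ| ≥ |E|h/2. One of these therefore has s_Δ ≤ Ch. Fix it.

Divide E ∩ Δ into N + 1 consecutive parts of equal measure. Choose δ constant on each part and zero elsewhere, with max|δ| = 1 and ∫δv = 0. Subtracting (∫δw)·(∫δv) = 0 from Q(δ), we get

$$Q(\delta)=\iint_{s<t}\big(w(t)\cdot v(s)-w(s)\cdot v(t)\big)\delta(t)\delta(s)\,ds\,dt\le Ch^3 .$$

On the other hand, γ = ℓ_jφ vanishes outside Δ and satisfies dγ/dt = δℓ_j b + O(h). So γ has Lipschitz constant at most C. For small h it changes by at least ch across a part where |δ| = 1. Therefore ∫γ² ≥ ch³.

Each sine coefficient of γ is at most Ch² in absolute value. Thus at least half of ∫γ² comes from frequencies ω_k ≥ c/h, for a small enough c. It follows that Ψ°(γ) ≥ ch^{2+κ}. Since κ < 1, this contradicts (11) for small h. ∎

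**7. Counterexamples.** In these examples u takes the values ±1.

(i) *Lipschitz data are not enough.* Let dx/dt = u, x(0) = 0, and

$$I=\Big(\int|x|\,dt,\ x\Big)\in E^1\times L_1,\qquad\Lambda=\big[(r,y)\ \big|\ r\ge\tfrac12\|y\|_{L_1}\big].$$

Conditions (N) and (S) hold. Every trajectory x is nonzero, and is strictly dominated by any trajectory x′ with ‖x′‖_{L₁} ≤ ‖x‖_{L₁}/3. So there is no Pareto optimum. The same argument, with the smooth cost ∫x dt and the constraint x(t) ≥ 0, shows that state constraints cannot be admitted in general.

(ii) *Condition* (N) *cannot be omitted.* Let

$$dx_1/dt=u,\qquad dx_2/dt=x_1^2,\qquad dx_3/dt=v\in[0,1],\qquad x(0)=0,$$

with the terminal condition x₂(1) ≤ x₃(1)². (The square may be cut off for |x₁| > 1.) Take

$$I=(x_3(1),x_1,x_3),\qquad\Lambda=\big[(r,y_1,y_3)\ \big|\ 4r\ge\|y_1\|_{L_1}+\|y_3\|_{L_1}\big].$$

Then Ω is nonempty, and (S) holds with the outputs x₁, x₃. Each admissible pair has 0 < ‖x₁‖₂ ≤ x₃(1). It is strictly dominated by any pair with v′ = v/2 and ‖x₁′‖₂ ≤ x₃(1)/2.

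(iii) *The orders of the norms in Theorems 1 and 3 cannot be lowered.* Let 0 < κ ≤ 1 and α = 1 + κ. Put y(t) = ∫₀ᵗu, and let u_k be the cosine coefficients of u. Then ŷ_k = u_k/ω_k. Consider the system in E¹ × l₂, starting at 0,

$$dy/dt=u,\qquad dX/dt=u\,e(t),\qquad e(t)=\big(\sqrt2\,\omega_k^{-\alpha/2}\cos\omega_kt\big)_k .$$

Put

$$J=2\int u\,\langle X,e\rangle\,dt=\|X(1)\|^2=\sum_ku_k^2\,\omega_k^{-\alpha},\qquad I=\big(J,\ (u_k\omega_k^{-\alpha})_k\big)\in E^1\times l_2 ,$$

and let Λ = [(r,z) | r ≥ ‖z‖]. Conditions (H) and (N) hold, and y alone is a system of outputs. The second component of I has norm $[y]_{-\kappa}$, so (S) holds with this norm in (2).

Given a control u, let u′ have the coefficients exp(−τω_k^α)u_k. By (M), |u′| ≤ 1. Since Σu_k² = 1,

$$J(u)-J(u')=2\tau+o(\tau),\qquad[y-y']_{-\kappa}\le\tau .$$

For small τ, therefore, I(u) − I(u′) is interior to Λ. This remains true when u′ is replaced by a close enough weak* approximation with values ±1. Hence there is no Pareto optimum.

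For κ = 1 we have J = ∫y² dt. The variable X can then be omitted, and the example has a one dimensional state. It also serves for every κ > 1.

(iv) *Two limits of Corollary 1.* The case κ = 1 of (iii) can be rewritten in two ways, without changing the order relation between controls.

First, take I = (∫y² dt, y) ∈ E¹ × L₂ and Λ = [(r,y) | r ≥ [y]₋₁]. This cone is closed and pointed, and every hypothesis of Corollary 1 holds except the angle property. So that property cannot be omitted.

Second, take the boundary value problem −d²x/dt² = u, (dx/dt)(0) = x(1) = 0, with I = (∫ux dt, x) ∈ E¹ × L₂ and Λ = [(r,y) | r ≥ ‖y‖₂]. The cone has the angle property and the cost contains the whole state x, yet there is no Pareto optimum. Thus Corollary 1 does not extend to all the operator equations allowed in [10].
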